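# A short convergence proof for projection-free first-order methods under a Kurdyka-Łojasiewicz property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence analysis of Rinaldi and Zeffiro for projection-free methods rests on a result about descent sequences whose subgradients are controlled only at auxiliary points. Under a Kurdyka-Łojasiewicz (KL) inequality with an arbitrary concave desingularizing function, it bounds the objective gap and the remaining length of the sequence. The original proof uses majorization, Karamata's inequality and a Riemann sum estimate. We replace all three with a one step inequality for a single Lyapunov function, and obtain a slightly smaller length bound under a slightly weaker condition on the starting point. We also verify the descent conditions for the Short Step Chain (SSC) procedure with one argument instead of four cases.

## 1 Introduction

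Frank-Wolfe variants and other projection-free methods must sometimes take very short steps in order to stay feasible. The SSC procedure of Rinaldi and Zeffiro [9] groups such steps into one iteration with a frozen gradient. The resulting iterates satisfy a sufficient decrease condition, but the usual relative error condition is replaced by a weaker one at an auxiliary point. The main convergence result of that work, [9, Proposition 5.1], shows that under a KL inequality this is enough to confine the iterates to a ball, to bound the objective gap by a scalar worst case sequence, and to bound the length of every tail.

In this paper, we give a short proof of that result and of the rates derived from it [9, Corollaries 5.1 and 5.2]. The original argument has three stages. It compares the objective decreases with those of the worst case sequence by majorization and Karamata's inequality. It then estimates a series of square roots along the worst case sequence by a Riemann sum and a summation by parts. Finally, it applies both estimates to truncated sequences inside an induction. We use instead the function

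$$\Lambda(t)=\max_{0\le s\le t}\left\{\frac ba\,\varphi(s)+2\sqrt{\frac{t-s}{a}}\right\},$$

where $\varphi$ is the desingularizing function and $a,b$ are the descent constants. The maximizer is exactly the worst case successor of the gap $t$, and every step is no longer than the corresponding decrease of $\Lambda$. Each fact takes a few lines to prove, and the result then follows by telescoping.

Bounding a step by the decrease of a function of the objective gap is Łojasiewicz's classical idea (see [1] for a discrete version). The closest argument to ours is that of Attouch, Bolte and Svaiter [3, Lemma 2.6], from which we take the combined use of concavity and the AM-GM inequality. Their framework was extended to abstract measures of the step length in [8], and to KL inequalities at auxiliary points in [6]. Scalar worst case sequences appear in [4], and the one used here is from [9]. What we add is the observation that this sequence solves the maximization problem above, which yields the quantitative bound of [9] (see Remark 6.1). The later works on the SSC [5, 10] assume the KL exponent $1/2$, for which the worst case sequence is geometric. For the general statement, the only earlier proof we know of is the one in [9].

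The paper is organized as follows. Section 2 fixes the notation. Section 3 recalls the descent conditions and verifies them for the SSC. Section 4 states the convergence results, and Section 5 contains some closing comments. The proof of the main result is in the appendix. It uses nothing from Section 3.2, and no result of [9] is assumed anywhere.

## 2 Notation and preliminaries

We write $B_\delta(x)$ for the open Euclidean ball, and set $\hat d=d/\|d\|$ with $\hat 0=0$. For a proper lower semicontinuous $\tilde f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, the limiting subdifferential is denoted by $\partial\tilde f$.

Given $\eta\in(0,\infty)$, a *desingularizing function* is a continuous concave $\varphi:[0,\eta)\to[0,\infty)$ that vanishes at $0$ and has a continuous positive derivative on $(0,\eta)$. Thus $\varphi'$ is nonincreasing, and we let $\varphi'(0)\in(0,\infty]$ be its limit at $0$. For $x^*$ with $\tilde f(x^*)$ finite, the *KL inequality* at a point $x$ with $0<\tilde f(x)-\tilde f(x^*)<\eta$ is

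$$\varphi'\big(\tilde f(x)-\tilde f(x^*)\big)\,\operatorname{dist}(0,\partial\tilde f(x))\ge1. \tag{2.1}$$

The algorithmic results concern the problem

$$\min\{f(x)\mid x\in\Omega\}, \tag{2.2}$$

where $\Omega\subset\mathbb R^n$ is compact and convex and $f\in C^1(\Omega)$ has $L$-Lipschitz gradient. For $x\in\Omega$ let

$$N_\Omega(x)=\{v\mid\langle v,y-x\rangle\le0\ \ \forall y\in\Omega\},\qquad \pi_x(g)=\operatorname{dist}(g,N_\Omega(x)).$$

The function $\pi_x$ is $1$-Lipschitz. By Moreau's decomposition, $\pi_x(g)$ is also the norm of the projection of $g$ on the tangent cone at $x$. The point $x$ is *stationary* if $\pi_x(-\nabla f(x))=0$.

For Problem (2.2) we take $\tilde f=f+i_\Omega$, with $i_\Omega$ the indicator function of $\Omega$. The sum rule $\partial\tilde f(x)=\nabla f(x)+N_\Omega(x)$ [11, Exercise 8.8] gives

$$\operatorname{dist}(0,\partial\tilde f(x))=\pi_x(-\nabla f(x)). \tag{2.3}$$

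## 3 Descent conditions for methods with SSC procedure

The definitions and algorithms in this section are those of [9].

### 3.1 Descent sequences with auxiliary points

Fix $a,b>0$. We call $\{x_k\}$ a *descent sequence* if for every $k$ there is a point $\tilde x_k$ such that

$$a\|x_{k+1}-x_k\|^2\le\tilde f(x_k)-\tilde f(x_{k+1}), \tag{H1}$$

$$\frac a{b^2}\operatorname{dist}(0,\partial\tilde f(\tilde x_k))^2\le\tilde f(x_k)-\tilde f(x_{k+1}), \tag{H'2}$$

$$\tilde f(x_{k+1})\le\tilde f(\tilde x_k)\le\tilde f(x_k)-a\|\tilde x_k-x_k\|^2. \tag{3.1}$$

### 3.2 The SSC procedure

A first-order method assigns to each $(x,g)\in\Omega\times\mathbb R^n$ a nonempty set $\mathcal A(x,g)$. This set is $\{0\}$ if $\pi_x(g)=0$, and otherwise consists of feasible directions $d$ with $\langle g,d\rangle>0$. The *sufficient slope condition* with constant $\tau>0$ is

$$\langle g,\hat d\rangle\ge\tau\,\pi_x(g)\qquad\text{for all }x\in\Omega,\ g\in\mathbb R^n,\ d\in\mathcal A(x,g). \tag{3.2}$$

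The SSC runs $\mathcal A$ from a point $\bar x$ with $g$ fixed. Each nonzero direction $d_j$ selected at $y_j$ comes with a maximal stepsize $\gamma_j^{\max}>0$ such that $y_j+\gamma_j^{\max}d_j\in\Omega$. The slope $m_j=\langle g,\hat d_j\rangle$ determines an intersection of two balls,

$$\Omega_j=\big\{z\ \big|\ L\|z-\bar x\|^2\le\langle g,z-\bar x\rangle,\quad L\|z-\bar x\|\le m_j\big\}. \tag{3.3}$$

Let $\beta_j=\max\{\beta\ge0\mid y_j+\beta d_j\in\Omega_j\}$ if $y_j\in\Omega_j$, and $\beta_j=0$ otherwise.

> **Algorithm 1: method with SSC.** Given $x_0\in\Omega$, for $k=0,1,\dots$, while $x_k$ is not stationary:
>
> 1. Compute $x_{k+1}^{tr}=\mathrm{SSC}(x_k,-\nabla f(x_k))$.
> 2. Choose $x_{k+1}\in\Omega$ with $f(x_{k+1})\le\min\{f(x_{k+1}^{tr}),\ f(x_k)-\frac L2\|x_{k+1}-x_k\|^2\}$.

> **Algorithm 2: $\mathrm{SSC}(\bar x,g)$.** Set $y_0=\bar x$. For $j=0,1,\dots$:
>
> 1. Select $d_j\in\mathcal A(y_j,g)$. If $d_j=0$, return $y_j$.
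> 2. Set $\gamma_j=\min\{\gamma_j^{\max},\beta_j\}$. If $\gamma_j=0$, return $y_j$.
> 3. Set $y_{j+1}=y_j+\gamma_jd_j$. If $\gamma_j=\beta_j$, return $y_{j+1}$.

If Algorithm 1 reaches a stationary point, we continue $\{x_k\}$ as a constant sequence.

The proof of the next statement in [9, Proposition 4.1] has four cases, and the last one uses the direction of least slope. We show that this choice works however the procedure stops.

**Proposition 3.1.** *Suppose that (3.2) holds and that the SSC always terminates. Then Algorithm 1 generates a descent sequence for $f+i_\Omega$, with*

$$a=\frac L2,\qquad b=\frac{L(1+\tau)}{\tau}. \tag{3.4}$$

*Proof.* If $x_k$ is stationary, take $\tilde x_k=x_k$. Otherwise let $g=-\nabla f(x_k)$, let $y_T$ be the output of the SSC, and put $R=\|y_T-x_k\|$. Since $\beta_0=m_0/(L\|d_0\|)>0$, we have $T\ge1$.

For $j<T$ we have $0<\gamma_j\le\beta_j$, so the segment $[y_j,y_{j+1}]$ lies in $\Omega\cap\Omega_j$. At any of its points $z$,

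$$f(z)\le f(x_k)-\langle g,z-x_k\rangle+\tfrac L2\|z-x_k\|^2\le f(x_k)-a\|z-x_k\|^2,$$

$$\langle\nabla f(z),\hat d_j\rangle\le L\|z-x_k\|-m_j\le0,$$

where each line uses first the Lipschitz continuity of $\nabla f$ and then (3.3). Hence

$$f(y_T)\le f(y_j)\le f(x_k)-a\|y_j-x_k\|^2\qquad(0\le j\le T). \tag{3.5}$$

In particular $x_{k+1}=y_T$ is admissible in Step 2 of Algorithm 1. For any admissible choice, (H1) holds, and (3.1) holds with any $y_j$ as auxiliary point.

Let $l$ minimize $m_j$ over all the selected directions, including $d_T$ if it was selected. We claim that $m_l\le LR$. If not, all the slopes exceed $LR$, and

$$\langle g,y_T-x_k\rangle=\sum_{j<T}m_j\|y_{j+1}-y_j\|>LR\sum_{j<T}\|y_{j+1}-y_j\|\ge LR^2.$$

Then the last selected direction is nonzero, and $y_T$ is interior to the corresponding set (3.3). None of the stopping tests can return such a point, which proves the claim.

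We also have $\|y_l-x_k\|\le R$. This is trivial for $l=T$, and follows from $y_l\in\Omega_l$ and the claim for $l<T$. Therefore

$$\pi_{y_l}(-\nabla f(y_l))\le\pi_{y_l}(g)+L\|y_l-x_k\|\le\frac{m_l}\tau+LR\le bR,$$

where the second inequality uses (3.2). Since $aR^2\le f(x_k)-f(x_{k+1})$ by (3.5) and Step 2, identity (2.3) gives (H'2) with $\tilde x_k=y_l$. ∎

## 4 Convergence properties

We first recall the worst case map of [9]. Let $\alpha=\frac b{\sqrt a}\varphi'$, and for $t\in[0,\eta)$ put

$$\sigma(t)=\max\{s\in[0,t]\mid s+\alpha(s)^{-2}\le t\},\qquad\max\emptyset=0.$$

We write $\sigma^{(k)}$ for its $k$-th iterate. The function $s+\alpha(s)^{-2}$ is continuous and increasing. Hence $\sigma$ is well defined and nondecreasing, and for $0<s\le t<\eta$

$$s\le\sigma(t)\iff\alpha(s)\sqrt{t-s}\ge1. \tag{4.1}$$

Lengths will be bounded by

$$\Lambda(t)=\frac ba\,\varphi(\sigma(t))+2\sqrt{\frac{t-\sigma(t)}a}. \tag{4.2}$$

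Lemma 6.1 shows that this is the function from the introduction. The main result is the following.

**Proposition 4.1.** *Let $\tilde f$ be proper and lower semicontinuous, let $\tilde f(x^*)$ be finite, and let $\{x_k\}$ be a descent sequence. Put $r_k=\tilde f(x_k)-\tilde f(x^*)$. Suppose that $0\le r_0<\eta$, that (2.1) holds at every $x\in B_\delta(x^*)$ with $\tilde f(x^*)<\tilde f(x)\le\tilde f(x_0)$, and that*

$$x_k\in B_\delta(x^*)\ \Longrightarrow\ r_{k+1}\ge0, \tag{4.3}$$

$$\|x_0-x^*\|+\Lambda(r_0)<\delta. \tag{4.4}$$

*Then $\{x_k\}$ stays in $B_\delta(x^*)$ and converges to a point $\tilde x^*$ with $\tilde f(\tilde x^*)\le\tilde f(x^*)$. Moreover $r_k\to0$, and for every $k$*

$$0\le r_k\le\sigma^{(k)}(r_0), \tag{4.5}$$

$$\|x_k-\tilde x^*\|\le\sum_{i=k}^\infty\|x_{i+1}-x_i\|\le\Lambda(r_k). \tag{4.6}$$

In [9, Proposition 5.1], both (4.4) and (4.6) are stated with

$$\frac ba\,\varphi(t)+2\sqrt{\frac{t-\sigma(t)}a}$$

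in place of $\Lambda(t)$. Since $\varphi(\sigma(t))\le\varphi(t)$, our hypothesis is weaker and our conclusion is stronger. Proposition 4.1 therefore contains that result.

For power functions the bounds become explicit.

**Corollary 4.1.** *In Proposition 4.1, suppose that $\varphi(t)=\frac M\theta t^\theta$ with $M>0$ and $0<\theta\le\frac12$, and let $c=a/(b^2M^2)$. Then*

$$r_k=\begin{cases}O\big(k^{-\frac1{1-2\theta}}\big)&\text{if }\theta<\frac12,\\ O\big((1+c)^{-k}\big)&\text{if }\theta=\frac12,\end{cases}\qquad\quad\sum_{i=k}^\infty\|x_{i+1}-x_i\|=\begin{cases}O\big(k^{-\frac\theta{1-2\theta}}\big)&\text{if }\theta<\frac12,\\ O\big((1+c)^{-k/2}\big)&\text{if }\theta=\frac12,\end{cases}$$

*with implicit constants depending only on $M,\theta,a,b,\eta$.*

Both statements are proved in the appendix. Together with Proposition 3.1 they give the convergence of the projection-free method.

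**Corollary 4.2.** *Let $\{x_k\}$ be generated by Algorithm 1 for Problem (2.2), where (3.2) holds and the SSC always terminates. Take $a,b$ as in (3.4), and suppose that the hypotheses of Proposition 4.1 on $r_0$ and on the KL inequality hold for $f+i_\Omega$, together with (4.3) and (4.4). Then $\{x_k\}$ converges to a stationary point $\tilde x^*$ with $f(\tilde x^*)=f(x^*)$, and (4.5) and (4.6) hold. For $\varphi$ as in Corollary 4.1, the rates given there hold as well.*

*Proof.* By Proposition 3.1 we can apply Proposition 4.1 and Corollary 4.1, and $f(\tilde x^*)=f(x^*)$ by continuity. It remains to check stationarity. Since $r_k-r_{k+1}\to0$, condition (3.1) gives $\tilde x_k\to\tilde x^*$. By (H'2) and (2.3) there are then $v_k\in N_\Omega(\tilde x_k)$ with $v_k\to-\nabla f(\tilde x^*)$. Passing to the limit in $\langle v_k,y-\tilde x_k\rangle\le0$ for each $y\in\Omega$, we get $-\nabla f(\tilde x^*)\in N_\Omega(\tilde x^*)$. ∎

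**Remark 4.1.** In [9, Proposition 4.1 and Corollary 5.2] the constant $b$ is printed as $\tau/(L(1+\tau))$. The estimate (4.12) proved there gives its reciprocal, as in (3.4), and the correction is necessary. Take $f(x)=x^2/2$ on $[-1,1]$ with $L=2$, $x^*=0$, $\varphi(t)=\sqrt{2t}$ and steepest descent directions, so that $\tau=1$. The SSC returns $x_k/2$, which gives $r_1=r_0/4$. The printed constant would give $r_1\le\sigma(r_0)=r_0/33$.

## 5 Conclusions

The worst case map of [9] is the maximizer in a sup-convolution of the desingularizing function with a square root, and the maximum value is a Lyapunov function for descent sequences. A single induction then gives the localization of the iterates, the rate for the objective and the length bound. The results apply to any method with sufficient slope and a terminating SSC. We refer to [9, Section 6] for examples of such methods.

## 6 Appendix: proofs for Section 4

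Put $\psi=\frac b{\sqrt a}\varphi$, so that $\psi$ is concave and $\psi'=\alpha$. For $t\in[0,\eta)$ define

$$\Phi(t)=\max_{0\le s\le t}\big\{\psi(s)+2\sqrt{t-s}\big\}. \tag{6.1}$$

Then $\Phi(0)=0$, and the choice $s=0$ shows that $\Phi(t)\ge2\sqrt t$.

**Lemma 6.1.** *We have $\Phi=\sqrt a\,\Lambda$, and*

$$\sqrt{t-s}\le\Phi(t)-\Phi(s)\qquad\text{whenever }0\le s\le\sigma(t). \tag{6.2}$$

*Proof.* The function maximized in (6.1) is continuous on $[0,t]$ and has derivative $\alpha(s)-1/\sqrt{t-s}$ on $(0,t)$. By (4.1) this derivative is nonnegative for $s\le\sigma(t)$ and negative for $s>\sigma(t)$. So the maximum is attained at $\sigma(t)$, which is the first assertion.

For $s=0$, (6.2) follows from $\Phi(t)\ge2\sqrt t$. For $0<s\le\sigma(t)$ and any $p\in[0,s]$,

$$\psi(p)+2\sqrt{s-p}\ \le\ \psi(s)-\alpha(s)(s-p)+2\sqrt{s-p}\ \le\ \psi(s)+\frac1{\alpha(s)}\ \le\ \psi(s)+\sqrt{t-s},$$

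where we used concavity in the first inequality, AM-GM in the second and (4.1) in the third. Maximizing over $p$ gives

$$\Phi(s)+\sqrt{t-s}\le\psi(s)+2\sqrt{t-s}\le\Phi(t).\qquad∎$$

*Proof of Proposition 4.1.* By (H1) the sequence $\{r_k\}$ is nonincreasing. We show by induction that

$$r_k\ge0\qquad\text{and}\qquad\|x_k-x^*\|+\Lambda(r_k)<\delta. \tag{6.3}$$

For $k=0$ this is assumed. Suppose it holds for $k$. Then $x_k\in B_\delta(x^*)$, so $r_{k+1}\ge0$ by (4.3). From (3.1) we get $\|\tilde x_k-x_k\|\le\sqrt{r_k/a}\le\Lambda(r_k)$, and hence $\tilde x_k\in B_\delta(x^*)$.

Again by (3.1), $r_{k+1}\le\tilde f(\tilde x_k)-\tilde f(x^*)\le r_0$. So if $r_{k+1}>0$, the KL inequality applies at $\tilde x_k$ and gives

$$1\le\varphi'\big(\tilde f(\tilde x_k)-\tilde f(x^*)\big)\operatorname{dist}(0,\partial\tilde f(\tilde x_k))\le\alpha(r_{k+1})\sqrt{r_k-r_{k+1}}, \tag{6.4}$$

where the second inequality uses the monotonicity of $\varphi'$ and (H'2). By (4.1) this means

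$$r_{k+1}\le\sigma(r_k), \tag{6.5}$$

which is also true if $r_{k+1}=0$. Now (H1) and Lemma 6.1 yield

$$\|x_{k+1}-x_k\|\le\sqrt{\frac{r_k-r_{k+1}}a}\le\Lambda(r_k)-\Lambda(r_{k+1}), \tag{6.6}$$

and (6.3) for $k+1$ follows from the triangle inequality.

Iterating (6.5) gives (4.5), since $\sigma$ is nondecreasing. Summing (6.6) shows that $\{x_k\}$ has finite length, hence a limit $\tilde x^*$, and gives (4.6). If $r_k$ had a limit $r>0$, then (6.4) would give $r_k-r_{k+1}\ge\alpha(r)^{-2}>0$ for every $k$, which is impossible. Thus $r_k\to0$, and $\tilde f(\tilde x^*)\le\tilde f(x^*)$ by lower semicontinuity. ∎

**Remark 6.1.** Running the computation of [3, Lemma 2.6] on the numbers $\sqrt{r_k-r_{k+1}}$, in the spirit of [8], leads to the quantity $\psi(r_{k+1})+2\sqrt{r_k-r_{k+1}}$. It cannot be compared term by term with the bound of [9], because the actual decrease $r_k-r_{k+1}$ may be larger than the worst case decrease $r_k-\sigma(r_k)$. Lemma 6.1 shows that the sum of the two terms is nevertheless largest in the worst case. This is why no majorization is needed.

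The explicit rates follow from a standard argument on negative powers of the gap (see, e.g., [2, 7]).

*Proof of Corollary 4.1.* Let $q=1-2\theta$. Whenever $r_{k+1}>0$, inequality (6.4) reads

$$r_k\ge(1+u_k)\,r_{k+1},\qquad u_k=c\,r_{k+1}^q\in(0,c\eta^q].$$

If $q=0$, this gives $r_k\le\eta(1+c)^{-k}$. If $q>0$ and $r_{k+1}>0$, then

$$r_{k+1}^{-q}-r_k^{-q}\ge c\,\frac{1-(1+u_k)^{-q}}{u_k}\ge cq\,(1+c\eta^q)^{-q-1}=:\kappa,$$

where the second inequality is the mean value theorem. Summing gives $r_k\le(\kappa k)^{-1/q}$ for $k\ge1$, a bound that is trivial when $r_k=0$. Finally, (4.2) implies

$$\Lambda(r_k)\le\left(\frac{bM}{a\theta}+\frac{2\eta^{1/2-\theta}}{\sqrt a}\right)r_k^\theta,$$

so the bounds on the tails follow from (4.6). ∎

## References

[1] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16 (2005), 531–547.

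[2] H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116 (2009), 5–16.

[3] H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. *Math. Program.* 137 (2013), 91–129.

[4] J. Bolte, T. P. Nguyen, J. Peypouquet, B. W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. *Math. Program.* 165 (2017), 471–507.

[5] I. Bomze, F. Rinaldi, D. Zeffiro. Projection free methods on product domains. arXiv:2302.04839.

[6] S. Bonettini, P. Ochs, M. Prato, S. Rebegoldi. An abstract convergence framework with application to inertial inexact forward-backward methods. arXiv:2302.07545.

[7] P. Frankel, G. Garrigos, J. Peypouquet. Splitting methods with variable metric for KL functions. arXiv:1405.1357.

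[8] P. Ochs. Unifying abstract inexact convergence theorems and block coordinate variable metric iPiano. arXiv:1602.07283.

[9] F. Rinaldi, D. Zeffiro. A unifying framework for the analysis of projection-free first-order methods under a sufficient slope condition. arXiv:2008.09781.

[10] F. Rinaldi, D. Zeffiro. Avoiding bad steps in Frank-Wolfe variants. arXiv:2012.12737.

[11] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
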